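# Robust Low-Rank Tensor Completion by Realignment: Any Corruption Rate below One Half from $\tilde O(rn^{3/2}+r^2n)$ Entries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang, Mu, Goldfarb and Wright showed that a sum of nuclear norms recovers an incoherent $n\times n\times n$ tensor of Tucker rank $(r,r,r)$ from $O(rn^2\log^2n)$ entries when a small constant fraction of them is corrupted. We add one semidefinite representable norm to their model. Under incoherence conditions of the same type, $O(rn^{3/2}\sqrt{\log n}+r^2n\log n)$ entries then suffice for exact recovery, at any fixed corruption rate below $1/2$ and with adversarial error values. For random factors and an arbitrary core, the conditions hold at a polylogarithmic cost and no condition number enters. In that setting, for order $K\ne4$ and ranks up to a power of $n$, our bound is $\tilde O(r^{\lfloor K/4\rfloor+1}n^{K/2})$, which is polynomially better than the bound for the square unfolding.

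**Keywords:** robust low-rank tensor completion, Tucker decomposition, realignment, semidefinite programming, incoherence conditions.

**Mathematics Subject Classification:** 15A69, 90C22, 90C25, 60B20

## 1 Introduction

Multi-way data such as videos and hyperspectral images often have low Tucker rank, but many of their entries may be missing and others may be wrong. Robust Low-Rank Tensor Completion (RLRTC) asks for exact recovery from such data. Huang, Mu, Goldfarb and Wright [9] gave a recovery theorem for the *sum of nuclear norms* (SNN) model. For a $K$-way tensor of length $n$ and rank $r$ in each mode, it uses $O(rn^{K-1}\log^2n)$ entries. Applying robust matrix completion [6, 15] to the square unfolding of [17] gives $\tilde O(r^{\lfloor K/2\rfloor}n^{\lceil K/2\rceil})$. We know of no better published guarantee for tractable exact recovery of Tucker tensors at a corruption rate independent of the rank. For $K=3$, both bounds are of order $rn^2$.

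More is known when either exactness or robustness is given up. Barak and Moitra [2] and Montanari and Sun [16] obtain approximate recovery from $\tilde O(n^{3/2})$ entries at bounded rank. Sum-of-squares programs complete uncorrupted tensors with orthogonal or random components exactly [19, 11]. Nonconvex methods do so for Tucker tensors [25, 22], with $n^{3/2}\log^3n$ or more entries, multiplied by a superlinear power of $r$ and a power of the condition number; see [14] for a recent comparison. Shen and Xia [21] allow both outliers and missing entries, and prove convergence from a good initial point.

This paper makes three contributions.

1. We give a convex model of polynomial size that solves the three-way RLRTC problem exactly from $\tilde O(rn^{3/2}+r^2n)$ entries. The leading term is linear in the rank, as in [9]. For $r\le\sqrt n$ the saving is a factor $\sqrt n$.

2. The model tolerates every corruption rate $\gamma<1/2$, at the price $(1-2\gamma)^{-2}$. We show that this price, the exponent $3/2$ and the linear dependence on the incoherence parameter are necessary for low-degree tests.

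3. For higher orders, we roughly halve the exponent of the rank in the bound for the square unfolding. As a by-product, we also sharpen the theorem of [9] for the SNN model itself.

### 1.1 Preliminary: The Observation Model and the SNN Model

- **[Observations]** Let $\mathcal X_0\in\mathbb R^{n_1\times\cdots\times n_K}$ be fixed, with $N=\prod_kn_k\ge55$ entries. The observed set $\Omega$ is uniform among sets of $m$ positions. Each position of $\Omega$ belongs to the corrupted set $\Lambda$ independently with probability $\gamma<1/2$. The data are $\mathcal B=\mathcal P_\Omega[\mathcal X_0]+\mathcal E_0$, where $\mathcal E_0$ is any tensor supported on $\Lambda$. It may depend on $\Omega$, $\Lambda$ and $\mathcal X_0$. Throughout,
$$\rho=m/N,\qquad \epsilon=1-2\gamma .$$

- **[Convex programs]** Given a convex regularizer $h$ and $\tau\ge0$, consider
$$\min_{\mathcal X,\mathcal E}\ f(\mathcal X,\mathcal E):=h(\mathcal X)+\|\mathcal E\|_1+\frac\tau2\|\mathcal X\|_F^2+\frac\tau2\|\mathcal E\|_F^2\quad\text{s.t.}\quad\mathcal P_\Omega[\mathcal X+\mathcal E]=\mathcal B.\tag{1.1}$$
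The SNN model is the case $h=\sum_k\lambda_k\|\mathcal X_{(k)}\|_*$.

- **[Why the regularizer must change]** Suppose each unfolding of $\mathcal X_0\in\mathbb R^{n\times n\times n}$ has rank $r$ and equal nonzero singular values. By Markov's inequality, with probability at least $1-m/(rn^2)$ we have, for all $k$,
$$\|(\mathcal P_\Omega\mathcal X_0)_{(k)}\|_*\le\sqrt n\|\mathcal P_\Omega\mathcal X_0\|_F<\sqrt r\|\mathcal X_0\|_F=\|(\mathcal X_0)_{(k)}\|_* .$$
Since $(\mathcal P_\Omega\mathcal X_0,\mathcal E_0)$ is feasible, SNN needs order $rn^2$ entries for every choice of weights.

### 1.2 Notation and Tensor Basics

We write $\mathcal X_{(k)}$ for the mode-$k$ unfolding and $\times_k$ for the mode-$k$ product. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

**Norms:** The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ are entrywise. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms. For a random variable, $[\![\xi]\!]_\ell=(\mathbb E|\xi|^\ell)^{1/\ell}$.

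**Projections:** Let $(\mathcal X_0)_{(k)}=U_k\Sigma_kV_k^\top$ be a compact singular value decomposition, and let $\mathcal G_k$ be the tensor whose $k$th unfolding is $U_kV_k^\top$. Put
$$P_k=U_kU_k^\top,\qquad P_k^\perp=I-P_k,\qquad\alpha_k=\max_i\|P_ke_i\|^2 .$$

**Realignment:** For $K=3$, the columns of $\mathcal X_{(1)}$ are indexed by pairs $(u,v)\in[n_2]\times[n_3]$. The realignment [4] of a square matrix $M$ indexed by these pairs is the $n_2^2\times n_3^2$ matrix
$$\mathcal R(M)_{(u,u'),(v,v')}=M_{(u,v),(u',v')} .$$
It only rearranges entries, and it satisfies
$$\mathcal R(A\otimes B)=\mathrm{vec}(A)\mathrm{vec}(B)^\top,\qquad\mathcal R\big((A\otimes B)M(A\otimes B)^\top\big)=(A\otimes A)\mathcal R(M)(B\otimes B)^\top.\tag{1.2}$$
The partial trace of a matrix indexed by pairs is $(\operatorname{ptr}S)_{uu'}=\sum_wS_{(u,w),(u',w)}$.

### 1.3 Organization of the Paper

Section 2 presents the model, the incoherence conditions and the results. Section 3 contains the proofs, and Section 4 discusses what remains open.

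## 2 Robust Low-Rank Tensor Completion

Unless stated otherwise, $K=3$ and mode numbers are read modulo 3. Higher orders will be handled by grouping modes. We are given integers $1\le r_k\le n_k$ with
$$\operatorname{rank}(\mathcal X_0)_{(k)}\le r_k\le r_{k+1}r_{k+2}.$$
The true ranks of a nonzero tensor always qualify. Label the modes so that $r_3\le r_2$, and set
$$s=\sqrt{r_2r_3},\qquad D_0=s\sqrt{n_1}\max\{n_2,n_3\},\qquad D_1=n_1r_2r_3+r_1n_2r_3+r_1r_2n_3 .$$
For equal lengths and ranks, $D_0=rn^{3/2}$ and $D_1=3r^2n$.

- **[A family of norms]** Let $\mathbb M$ be a compact convex set of positive semidefinite matrices of order $n_2n_3$ that contains $0$ and a positive definite matrix. Define
$$\|\mathcal X\|_{\mathbb M}=\min\left\{\frac{\operatorname{tr}J+t}2:\ \begin{pmatrix}J&\mathcal X_{(1)}\\\mathcal X_{(1)}^\top&M\end{pmatrix}\succeq0,\ \ M\in t\,\mathbb M,\ \ t\ge0\right\}.\tag{2.1}$$
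Norms of this kind are studied in [10]. The choice $\mathbb M=\{M\succeq0:\operatorname{tr}M\le1\}$ gives $\|\mathcal X_{(1)}\|_*$.

- **[Model I]** The matrix $P_2\otimes P_3$ has trace up to $s^2$. By (1.2), its realignment has nuclear norm at most $s$. This square root is the source of our dependence on the rank. Put
$$\phi(M)=\frac{\|\mathcal R(M)\|_*}{2s}+\frac{\operatorname{tr}M}{2s^2},\qquad\mathbb M_{\rm I}=\{M\succeq0:\phi(M)\le1\},\qquad g=\|\cdot\|_{\mathbb M_{\rm I}} .$$
In this model, $\mathcal G_0$ denotes the subgradient of $g$ at $\mathcal X_0$ of least Frobenius norm.

- **[Model II]** A second choice makes $\mathcal G_0$ explicit, but uses a condition number. Assume that $r_2,r_3$ are the exact ranks, and that the nonzero singular values of $(\mathcal X_0)_{(2)}$ and $(\mathcal X_0)_{(3)}$ are at least $\|\mathcal X_0\|_F/(\kappa\sqrt s)$. If $r_2=r_3$, any bound $\kappa$ on the condition numbers of these two unfoldings will do. Let $\mathbb M_{\rm II}$ consist of all $M\succeq0$ for which there are symmetric $M_2,M_3,S_2,S_3$ with
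$$\begin{gathered}M\preceq M_2\otimes I,\qquad M\preceq I\otimes M_3,\qquad\operatorname{ptr}M\preceq r_3M_2,\qquad\begin{pmatrix}S_2&\mathcal R(M)\\\mathcal R(M)^\top&S_3\end{pmatrix}\succeq0,\\ \operatorname{ptr}S_k\preceq M_k\preceq I,\qquad\operatorname{tr}M_k\le r_k\qquad(k=2,3).\end{gathered}\tag{2.2}$$
This set contains $P_2\otimes P_3$: take $M_k=P_k$ and $S_k=\mathrm{vec}(P_k)\mathrm{vec}(P_k)^\top$. It also contains small multiples of $I$: take $M_k=I/n_k$ and $S_k=I/n_k^2$. In this model,
$$g=\kappa\|\cdot\|_{\mathbb M_{\rm II}},\qquad\mathcal G_0=\kappa\,\mathcal X_0/\|\mathcal X_0\|_F .$$

In either model we solve (1.1) with
$$h(\mathcal X)=\lambda_0\,g(\mathcal X)+\sum_{k=1}^3\lambda_k\|\mathcal X_{(k)}\|_* .\tag{2.3}$$
This is a semidefinite program of size polynomial in $N$. The objective $f$ is strongly convex when $\tau>0$.

### 2.1 Tensor Incoherence Conditions

The conditions of [9] ask that singular subspaces be spread out and that a subgradient of the regularizer have small entries. We ask the same of (2.3).

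**Definition 2.1.** The tensor $\mathcal X_0$ is **$\mu$-incoherent** for the chosen model if, for all modes $j\ne k$,
$$\textbf{[mode incoherence]}\qquad\alpha_j\alpha_k\le\mu\,\frac{r_jr_k}{n_jn_k},\tag{2.4}$$
$$\textbf{[joint incoherence]}\qquad\|\mathcal G_k\|_\infty^2\le\frac{\mu r_k}N,\qquad\|\mathcal G_0\|_\infty^2\le\frac\mu N.\tag{2.5}$$

The usual bounds $\alpha_k\le\mu_0r_k/n_k$ give (2.4) with $\mu=\mu_0^2$. The first part of (2.5) is the joint incoherence condition of robust PCA [3]. In Model II, the second part bounds the ratio of the largest entry of $\mathcal X_0$ to its root mean square entry. In Model I we will see that $\|\mathcal G_0\|_F\le1$, so it says that the mass of $\mathcal G_0$ is evenly spread.

### 2.2 Main Result

**Theorem 2.2.** *There are absolute constants $C_0,C_1$ with the following property. Let $\mathcal X_0$ be $\mu$-incoherent for Model I or Model II, let $\gamma<1/2$, and set*
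$$\lambda_0=C_0\sqrt{\rho(D_0+D_1)+s^2\log N},\qquad\lambda_k=C_0\sqrt{\rho D_1\log N/r_k}\quad(k=1,2,3).$$
*Suppose that*
$$m\ge C_1\left(\frac{\mu\,(D_0+D_1\log N)}{(1-2\gamma)^2}+\frac{\sqrt{\mu\log N}}{1-2\gamma}\,D_0\right).\tag{2.6}$$
*Then, with probability at least $1-N^{-3}$, for every $\mathcal E_0$ supported on $\Lambda$ and every $\tau\ge0$ with*
$$\tau\|\mathcal B\|_1\le\rho(1-2\gamma)/8,\tag{2.7}$$
*the pair $(\mathcal X_0,\mathcal E_0)$ is the unique solution of (1.1) with the regularizer (2.3).*

For equal lengths and ranks, with $\mu$ and $\gamma$ fixed, condition (2.6) reads
$$m\gtrsim rn^{3/2}\sqrt{\log n}+r^2n\log n .$$
The weights depend on neither $\mu$ nor $\gamma$. Since $\|\mathcal B\|_1\le\sqrt N\|\mathcal B\|_F$, the range (2.7) is at least $\sqrt N$ times larger than that of [9, (2.15)].

The next two corollaries verify the incoherence conditions for Model I. Neither involves the singular values of $\mathcal X_0$.

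**Corollary 2.3.** *Let $K\ge3$ and $\mathcal X_0=\mathcal C\times_1A_1\cdots\times_KA_K$. Here $\mathcal C\in\mathbb R^{r\times\cdots\times r}$ is any fixed core, and the $A_j\in\mathbb R^{n\times r}$ are independent uniformly random matrices with orthonormal columns. Choose an integer $t$ with $K/4\le t<K/2$. Merge the modes into three groups of sizes $K-2t,t,t$, and apply Model I with $(r_1,r_2,r_3)=(r^{K-2t},r^t,r^t)$. If*
$$m\ge\frac{C_K\log^Kn}{(1-2\gamma)^2}\Big(r^tn^{K/2}+\big(r^{2t}n^{K-2t}+r^{K-t}n^t\big)\log n\Big),$$
*where $C_K$ depends only on $K$, then the conclusion of Theorem 2.2 holds with probability at least $1-2N^{-3}$.*

For $K=3$ this is $\tilde O(rn^{3/2}+r^2n)$, which is below $rn^2$ for ranks up to $n/\mathrm{polylog}(n)$. For every $K\ne4$ we may take $t=\lfloor K/4\rfloor+1$. The bound is then $\tilde O(r^tn^{K/2})$ for $r\le n^{\min\{1/2,\;2-K/(2t)\}}$. For example, when $K=6$ and $r\le\sqrt n$, it is $\tilde O(r^2n^3)$, against $\tilde O(r^3n^3)$ for the square unfolding. For $K=4$ the two bounds agree up to logarithms.

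**Corollary 2.4.** *Let $n_k=n$, $r_k=r$ and $\alpha_k\le\mu_0r/n$ for $k=1,2,3$, where $\mu_0\ge1$. Then Theorem 2.2 applies to Model I with $\mu=\mu_0^3r^2$. In particular, for fixed $\mu_0$, $r$ and $\gamma$, every such tensor is recovered from $O(n^{3/2}\sqrt{\log n})$ entries.*

The theorem of [9] also covers tensors with only one low-rank mode. These have order $rn^{K-1}$ degrees of freedom, so no polynomial saving is possible. Our argument still sharpens that case. Let $n_i^{(1)}$ and $n_i^{(2)}$ be the larger and smaller dimensions of the $i$th unfolding.

**Proposition 2.5.** *Let $\mathcal X_0\ne0$ have any order $K$, and put $\mathcal T=\sum_i\sqrt{n_i^{(1)}}\,\mathcal G_i$. Suppose that for some mode $k$, of rank $r_k$, all rows of $U_k$ and $V_k$ have squared norm at most $\mu r_k/n_k^{(2)}$, and that $\|\mathcal T\|_\infty^2\le K^2\mu r_k/n_k^{(2)}$. If*
$$\rho(1-2\gamma)^2\ge C_1(K^2+\log N)\,\mu r_k/n_k^{(2)},$$
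*then the conclusion of Theorem 2.2 holds for the SNN model with $\lambda_i=C_0\sqrt{\rho n_i^{(1)}}$.*

Here $\mu$ and the weights are normalized as in the proof in [9], where the corresponding factor is $K^2\log^2n_k^{(1)}$. For uncorrupted matrices, a single logarithm was recently obtained in [8, 26].

Our last result concerns the term $\mu D_0/\epsilon^2$ in (2.6). It is a tensor analogue of Chen's observation [5] that joint incoherence is computationally necessary in robust PCA. A statistic has *degree at most $d$* if it is a sum of functions that each depend on the data at no more than $d$ positions.

**Proposition 2.6.** *Let $\epsilon\le1/3$ and $0<\beta\le1/4$, and observe each position of $[n]^3$ independently with probability $\rho$. Under $\mathbb P_0$, let $\mathcal X_0=0$. Under $\mathbb P_1$, let $\mathcal X_0=1_{I_1}\otimes1_{I_2}\otimes1_{I_3}$, where each index lies in each $I_k$ independently with probability $\beta$. There are admissible corruptions with the following property. If $1\le d\le\beta^2n$, $0<\delta\le1$ and*
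$$\rho N\le c\,\delta\,\frac{n^{3/2}}{\beta^3\epsilon^2\sqrt d},$$
*then every statistic $F$ of degree at most $d$ satisfies $|\mathbb E_1F-\mathbb E_0F|\le\delta\sqrt{\operatorname{Var}_0F}$.*

When all $|I_k|\ge\beta n/2$, which holds with high probability, Corollary 2.4 gives $\mu\le8/\beta^3$ with $r=1$. So this lower bound matches $\mu D_0/\epsilon^2$ up to a factor $O(\sqrt d)$. It is evidence of hardness in the sense of [12], and is not a lower bound for all efficient algorithms.

## 3 Architecture of the Proof

The proof has three steps. First, $h$ grows linearly in the directions transverse to the Tucker subspaces. Second, a sparse tensor of random signs has small correlation with those directions. Third, symmetrization and contraction turn these two facts into exact recovery. The last two tools were used in [2] to bound prediction error. Here they replace the golfing scheme of [9].

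### 3.1 Sampling Schemes and Model Randomness

**[Bernoulli sampling]** Suppose each position is observed independently with probability $\rho=m/N$. Then $m$ is a most likely value of $|\Omega|$, so $\mathbb P(|\Omega|=m)\ge1/(N+1)$. Conditioning on this event gives the model of Section 1.1. It therefore suffices to prove a failure probability of $N^{-5}$ under Bernoulli sampling, which we use from now on.

**[Auxiliary signs]** Let $\mathcal Z$ have independent entries, equal to $+1$ and $-1$ with probability $\rho/2$ each, and to $0$ otherwise. These signs come from symmetrization and are unrelated to $\mathcal E_0$. Put
$$p=2\lfloor\tfrac14\log N\rfloor,\qquad q=2p .$$
Then $p\ge2$ is even and $\frac14\log N\le p\le\frac12\log N$. In particular, a maximum over $N$ random variables costs only a constant factor in $[\![\cdot]\!]_p$ or $[\![\cdot]\!]_q$.

### 3.2 Supporting Lemmas

We use four known inequalities.

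- **[Rosenthal–Pinelis]** [18, Theorem 4.1] For independent centered real variables $\xi_j$ and $\ell\ge2$,
$$\big[\!\big[\textstyle\sum_j\xi_j\big]\!\big]_\ell\le C\Big(\sqrt{\ell\sum_j\mathbb E\xi_j^2}+\ell\,[\![\max_j|\xi_j|]\!]_\ell\Big).\tag{3.1}$$

- **[Seginer]** [20, Theorem 1.1] If an $a\times b$ matrix $Y$ has i.i.d. centered entries and $1\le\ell\le2\log\max\{a,b\}$, then
$$\mathbb E\|Y\|^\ell\le C^\ell\big(\mathbb E\max_i\|Y_{i\cdot}\|^\ell+\mathbb E\max_j\|Y_{\cdot j}\|^\ell\big).\tag{3.2}$$

- **[Matrix Bernstein]** Let $Y$ be a sum of independent centered matrices of norm at most $R$, with both dimensions at most $N$. If $\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\le v$, then integrating the tail bound of [23, Theorem 1.6] gives
$$[\![\,\|Y\|\,]\!]_q\le C\big(\sqrt{v\log N}+R\log N\big).\tag{3.3}$$

- **[Contraction]** [13, Theorem 4.12] Let $\varsigma_j$ be independent uniform signs, let $T$ be a bounded set of vectors, and let $\varphi_j$ be 1-Lipschitz with $\varphi_j(0)=0$. Then
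$$\big[\!\big[\sup_{x\in T}|\textstyle\sum_j\varsigma_j\varphi_j(x_j)|\big]\!\big]_q\le2\,\big[\!\big[\sup_{x\in T}|\sum_j\varsigma_jx_j|\big]\!\big]_q.\tag{3.4}$$

**Lemma 3.1.** *Formula (2.1) defines a norm. Its dual norm $|\cdot|_{\mathbb M}$ is given by*
$$|\mathcal Y|_{\mathbb M}^2=\max_{M\in\mathbb M}\operatorname{tr}\big(\mathcal Y_{(1)}M\mathcal Y_{(1)}^\top\big).$$

*Proof.* Identify tensors with their first unfoldings. The function (2.1) is finite, convex and absolutely homogeneous. A feasible block matrix is a Gram matrix, so $J=F_1F_1^\top$, $X=F_1F_2^\top$ and $M=F_2F_2^\top$. Hence
$$\langle Y,X\rangle=\langle YF_2,F_1\rangle\le|Y|_{\mathbb M}\sqrt{t\operatorname{tr}J},$$
which gives $\langle Y,X\rangle\le|Y|_{\mathbb M}\|X\|_{\mathbb M}$. Taking $Y=X$ shows definiteness.

For $Y\ne0$, choose a maximizer $M=F_2F_2^\top$ and put $F_1=YF_2/|Y|_{\mathbb M}$. Then $X=F_1F_2^\top$ satisfies $\|X\|_{\mathbb M}\le1$ and $\langle Y,X\rangle=|Y|_{\mathbb M}$. □

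As in Yuan and Zhang [27] and Foster and Risteski [7], we split tensor space into eight orthogonal blocks. Let $\mathcal Q_0=P_1^\perp\otimes P_2^\perp\otimes P_3^\perp$. For $k=1,2,3$, let $\mathcal Q_k$ act by $P_{k+1}$ in mode $k+1$, and by $P_k^\perp$ and $P_{k+2}^\perp$ in the other two modes. The orthogonal projection $\mathcal P=I-\sum_{k=0}^3\mathcal Q_k$ is the sum of the four blocks with at most one complement. Its diagonal entries have the form $x_1x_2x_3+\sum_k(1-x_k)x_{k+1}x_{k+2}$ with $0\le x_k\le\alpha_k$. They are therefore at most
$$\nu:=\alpha_1\alpha_2+\alpha_1\alpha_3+\alpha_2\alpha_3\le\mu D_1/N,\tag{3.5}$$
where the inequality follows from (2.4).

**Lemma 3.2.** *In both models, for every tensor $\Delta$ and $k=1,2,3$,*
$$g(\mathcal X_0+\Delta)\ge g(\mathcal X_0)+\langle\mathcal G_0,\Delta\rangle+\|\mathcal Q_0\Delta\|_{\mathbb M_{\rm I}},\tag{3.6}$$
$$\|(\mathcal X_0+\Delta)_{(k)}\|_*\ge\|(\mathcal X_0)_{(k)}\|_*+\langle\mathcal G_k,\Delta\rangle+\|(\mathcal Q_k\Delta)_{(k)}\|_*.\tag{3.7}$$
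*In Model I, moreover, $\mathcal G_0=(P_1\otimes P_2\otimes P_3)\mathcal G_0$ and $\|\mathcal G_0\|_F\le1$.*

*Proof.* The range of $P_{k+1}\otimes P_{k+2}^\perp$ is orthogonal to the columns of $V_k$. So (3.7) follows from the usual description of the subdifferential of the nuclear norm.

For the rest, we work with first unfoldings. Put $\Pi=P_2\otimes P_3$ and $\Pi'=P_2^\perp\otimes P_3^\perp$. By Lemma 3.1, there is $Y$ with $|Y|_{\mathbb M_{\rm I}}\le1$ such that $W=P_1^\perp Y\Pi'$ satisfies $\langle W,\Delta\rangle=\|\mathcal Q_0\Delta\|_{\mathbb M_{\rm I}}$. Clearly $\langle W,X_0\rangle=0$. If $G=P_1G$, then $G^\top W=0$, so for all $M\succeq0$,
$$\operatorname{tr}\big((G+W)M(G+W)^\top\big)\le\operatorname{tr}(GMG^\top)+\phi(\Pi'M\Pi').\tag{3.8}$$

*Model I.* By (1.2), the matrices $\mathcal R(\Pi M\Pi)$ and $\mathcal R(\Pi'M\Pi')$ are compressions of $\mathcal R(M)$ to mutually orthogonal row spaces and mutually orthogonal column spaces. Their nuclear norms therefore sum to at most $\|\mathcal R(M)\|_*$. Since also $\Pi+\Pi'\preceq I$,
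$$\phi(\Pi M\Pi)+\phi(\Pi'M\Pi')\le\phi(M)\qquad(M\succeq0).\tag{3.9}$$
The subgradients of $g$ at $X_0$ are the matrices $G$ with $|G|_{\mathbb M_{\rm I}}\le1$ and $\langle G,X_0\rangle=g(X_0)$. By (3.9), the orthogonal projection $G\mapsto P_1G\Pi$ maps this set into itself. Thus the element of least norm satisfies $G_0=P_1G_0\Pi$, and
$$\operatorname{tr}(G_0MG_0^\top)\le\phi(\Pi M\Pi).$$
Taking $M=\Pi$ gives $\|G_0\|_F^2\le\phi(\Pi)\le1$. By (3.8) and (3.9), $|G_0+W|_{\mathbb M_{\rm I}}\le1$. So $G_0+W$ is a subgradient, which is (3.6).

*Model II.* Let $M$ satisfy (2.2). Put $\delta_k=\operatorname{tr}(P_k^\perp M_k)$ and $\delta=\max\{\delta_2,\delta_3\}$. For $k=2,3$, the matrix $\Gamma_k=(\mathcal G_0)_{(k)}(\mathcal G_0)_{(k)}^\top$ has trace $\kappa^2$ and satisfies $\Gamma_k\succeq P_k/s$. As in the curvature lemma of [24],
$$\operatorname{tr}(G_0MG_0^\top)\le\langle M_k,\Gamma_k\rangle\le\kappa^2-\frac{\operatorname{tr}(P_k(I-M_k))}s\le\kappa^2-\frac{\delta_k}s.\tag{3.10}$$
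The last step uses $\operatorname{tr}M_k\le r_k=\operatorname{tr}P_k$.

Next, compress the block matrix in (2.2) by $\operatorname{diag}(P_2^\perp\otimes P_2^\perp,\ P_3^\perp\otimes P_3^\perp)$. The result is positive semidefinite, with off-diagonal block $\mathcal R(\Pi'M\Pi')$. Its diagonal blocks have traces at most $\operatorname{tr}(P_k^\perp\operatorname{ptr}S_k)\le\delta$. Hence $\|\mathcal R(\Pi'M\Pi')\|_*\le\delta$. Also
$$\operatorname{tr}(\Pi'M)\le\operatorname{tr}(P_2^\perp\operatorname{ptr}M)\le r_3\delta\le s\delta .$$
Thus $\phi(\Pi'M\Pi')\le\delta/s$. With (3.8) and (3.10), this gives $|G_0+W|_{\mathbb M_{\rm II}}\le\kappa$.

Finally, the choice $t=\|X_0\|_F$, $M=t\Pi$, $J=X_0X_0^\top/t$ in (2.1) shows that $g(X_0)\le\kappa\|X_0\|_F=\langle G_0,X_0\rangle$. Now (3.6) follows from $g(X_0+\Delta)\ge\langle G_0+W,X_0+\Delta\rangle$. □

The next lemma is the main probabilistic estimate. Sums of Kronecker products of slices also underlie [2], where they are bounded up to logarithmic factors. We avoid a multiplicative logarithm by comparing moments with those of a single square matrix. Moment comparison of a different kind is used in [1].

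**Lemma 3.3.** $\ [\![\,|\mathcal Z|_{\mathbb M_{\rm I}}]\!]_q\le C\sqrt{\rho(D_0+D_1)+s^2\log N}$.

*Proof.* Split $\mathcal Z_{(1)}^\top\mathcal Z_{(1)}=Q_d+Q_o$ into its diagonal and off-diagonal parts. Since $\langle Q_o,M\rangle=\langle\mathcal R(Q_o),\mathcal R(M)\rangle$, Lemma 3.1 gives
$$|\mathcal Z|_{\mathbb M_{\rm I}}^2\le2s^2\|Q_d\|+2s\|\mathcal R(Q_o)\| .$$
The diagonal entries of $Q_d$ are binomial, so $[\![\,\|Q_d\|\,]\!]_p\le C(\rho n_1+p)$ by (3.1).

Put $a=n_1$, $b=\max\{n_2,n_3\}$ and $L=\lceil\max\{a,b\sqrt a\}\rceil$. Then $\sqrt N\le L\le N$, so $e^p\le L\le e^{4p}$. Since $s^2n_1\le D_1$ and $sL\le2D_0+D_1$, it suffices to prove
$$[\![\,\|\mathcal R(Q_o)\|\,]\!]_p\le C(\rho L+p).\tag{3.11}$$

**[Decoupling]** Let $Z_i$ be the $n_2\times n_3$ slices of $\mathcal Z$, let $Z_i'$ be those of an independent copy $\mathcal Z'$, and put $H=\sum_{i\le a}Z_i\otimes Z_i'$. The matrix $\mathcal R(Q_o)$ is $\sum_iZ_i\otimes Z_i$ with the terms $\mathcal Z_\omega^2$ removed.

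For a set $S$ of positions, keep only the terms $\mathcal Z_\omega\mathcal Z_{\omega'}$ with $\omega\in S$ and $\omega'\notin S$. The average of this partial sum over all $S$ is $\mathcal R(Q_o)/4$. For fixed $S$, it has the law of $\mathbb E[H\mid\mathcal Z_S,\mathcal Z'_{S^c}]$. Jensen's inequality gives
$$[\![\,\|\mathcal R(Q_o)\|\,]\!]_p\le4[\![\,\|H\|\,]\!]_p .$$
We pad all slices to size $b\times b$ with further independent entries. This can only increase $\|H\|$.

**[Moment expansion]** We have
$$\|H\|^p\le\operatorname{tr}(HH^\top)^{p/2}=\sum_{i_1,\dots,i_p}\operatorname{tr}\big(Z_{i_1}Z_{i_2}^\top\cdots Z_{i_p}^\top\big)\operatorname{tr}\big(Z'_{i_1}Z_{i_2}'^\top\cdots Z_{i_p}'^\top\big).$$
Label the $2p$ factors of a monomial by $j$ and $j'$, with $j$ taken modulo $p$. Three pairings record which factors share a summation index:

- $\sigma_1$ consists of the pairs $\{j,j'\}$;
- $\sigma_2$ consists of $\{j,j+1\}$ for odd $j$ and $\{j',(j+1)'\}$ for even $j$;
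- $\sigma_3$ is defined like $\sigma_2$, with the parities exchanged.

Thus $\sigma_2$ records column indices of unprimed factors and row indices of primed factors, and $\sigma_3$ does the reverse. Each of $\sigma_1\cup\sigma_2$ and $\sigma_1\cup\sigma_3$ is a single cycle, while $\sigma_2\cup\sigma_3$ consists of two cycles.

A monomial determines a partition $\pi$ of its factors into groups of identical variables. Its expectation is $\rho^{|\pi|}$ if all blocks have even size, and is zero otherwise. Let $c_k=c_k(\pi)$ be the number of blocks of the join $\pi\vee\sigma_k$. No block of $\pi$ mixes primed and unprimed factors, so at most $a^{c_1}b^{c_2+c_3}$ index assignments give $\pi$. Therefore
$$\mathbb E\|H\|^p\le\sum_\pi\rho^{|\pi|}a^{c_1}b^{c_2+c_3},\tag{3.12}$$
where we enlarge the sum to all partitions of the $2p$ labels into blocks of even size.

**[Comparison with a square matrix]** Write $a=L^x$ with $x\in[0,1]$. Then $b\le L^{1-x/2}$. The weighted arithmetic–geometric mean inequality gives
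$$a^{c_1}b^{c_2+c_3}\le\tfrac x2L^{c_1+c_2}+\tfrac x2L^{c_1+c_3}+(1-x)L^{c_2+c_3}.\tag{3.13}$$
Let $Y$ be an $L\times L$ matrix with i.i.d. entries, each the difference of two independent Poisson$(\rho/2)$ variables. The cumulant generating function of an entry is $\rho(\cosh z-1)$. So its even cumulants equal $\rho$ and its odd cumulants vanish.

Fix $k\ne l$. Sum all products of $2p$ entries of $Y$ whose row indices agree along $\sigma_k$ and whose column indices agree along $\sigma_l$. By the moment–cumulant formula, this sum has expectation exactly $\sum_\pi\rho^{|\pi|}L^{c_k+c_l}$. The sum is also a product of traces of powers of $YY^\top$, one for each cycle of $\sigma_k\cup\sigma_l$. It is therefore at most $L^2\|Y\|^{2p}$. With (3.12) and (3.13), we obtain
$$\mathbb E\|H\|^p\le L^2\,\mathbb E\|Y\|^{2p}.$$

**[The square matrix]** The entries of a row or column of $Y$ are bounded in absolute value by independent Poisson$(\rho)$ variables $\eta_1,\dots,\eta_L$. These satisfy $\mathbb E\eta_j^2\le2\rho$ and $\mathbb E\eta_j^4\le15\rho$. Let $\eta_*=\max_j\eta_j$. By (3.2), then (3.1), and $L\le e^{4p}$,
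$$[\![\,\|H\|\,]\!]_p\le C\big[\!\big[\textstyle\sum_j\eta_j^2\big]\!\big]_p\le C\big(\rho L+p+p[\![\eta_*^2]\!]_p\big).$$
If $\rho\le L^{-1/2}$, then $\mathbb P(\eta_*\ge l)\le L\rho^l\le Le^{-pl/2}$ for integers $l\ge1$. Hence
$$\mathbb E\eta_*^{2p}\le L\sum_{l\ge1}(l^2e^{-l/2})^p\le C^p .$$
If $\rho>L^{-1/2}$, we use $\mathbb E\eta_*^{2p}\le L(2p)^{2p}$, which gives
$$p[\![\eta_*^2]\!]_p\le Cp^3\le C\sqrt L\le C\rho L .$$
In both cases (3.11) follows. □

### 3.3 Optimality Conditions

The following lemma applies to tensors of any order.

**Lemma 3.4.** *There are absolute constants $c_2,C_2>0$ with the following property. Let $\mathcal P$ be an orthogonal projection with diagonal entries at most $\nu$ and $\mathcal P\mathcal X_0=\mathcal X_0$. Let $\Psi$ be a seminorm with $\Psi(\mathcal X_0)=0$. Suppose that*

*(a) $h(\mathcal X_0+\Delta)\ge h(\mathcal X_0)-\frac{\rho\epsilon}2\|\Delta\|_1+\Psi(\Delta)$ for all $\Delta$;*

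*(b) $|\langle\mathcal Z,(I-\mathcal P)\Delta\rangle|\le\zeta\,\Psi(\Delta)$ for all $\Delta$, where $[\![\zeta]\!]_q\le c_2$;*

*(c) $\rho\epsilon^2\ge C_2\,\nu\log N$.*

*Then the conclusion of Theorem 2.2 holds for (1.1) with the regularizer $h$.*

*Proof.* Let $\xi_\omega$ equal $1$ on $\Omega\setminus\Lambda$, $-(1+\epsilon/4)$ on $\Lambda$, and $0$ outside $\Omega$. These variables are independent, and
$$\mathbb E\xi_\omega=\rho\epsilon(1-\gamma/4)\ge\tfrac78\rho\epsilon .$$
Define the norm $\Phi(\Delta)=\frac{\rho\epsilon}4\|\Delta\|_1+\Psi(\Delta)$, and put
$$\Theta=\sup_{\Phi(\Delta)\le1}\Big|\sum_\omega(\xi_\omega-\mathbb E\xi_\omega)|\Delta_\omega|\Big| .$$

First, we bound $\Theta$. Symmetrization replaces $\xi_\omega-\mathbb E\xi_\omega$ by $\varsigma_\omega\xi_\omega$, at the cost of a factor 2. Conditionally on $\xi$, apply (3.4) to the functions $x\mapsto\frac45\xi_\omega|x|$ and the vectors $\mathcal P_\Omega\Delta$. Since $\mathcal P_\Omega\varsigma$ has the law of $\mathcal Z$, condition (b) gives
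$$[\![\Theta]\!]_q\le5\Big[\!\Big[\sup_{\Phi(\Delta)\le1}|\langle\mathcal Z,\Delta\rangle|\Big]\!\Big]_q\le\frac{20}{\rho\epsilon}[\![\,\|\mathcal P\mathcal Z\|_\infty]\!]_q+5c_2 .$$
Every entry of $\mathcal P$ has absolute value at most $\nu$, and every row has squared norm at most $\nu$. By (3.1),
$$[\![\,\|\mathcal P\mathcal Z\|_\infty]\!]_q\le C\big(\sqrt{\rho\nu\log N}+\nu\log N\big).$$
For small $c_2$ and large $C_2$, we get $[\![\Theta]\!]_q\le e^{-10}/2$. Hence $\mathbb P(\Theta>1/2)\le e^{-10q}\le N^{-5}$. The event $\Theta\le1/2$ depends only on $(\Omega,\Lambda)$, and on it
$$\sum_\omega\xi_\omega|\Delta_\omega|\ge\tfrac34\rho\epsilon\|\Delta\|_1-\tfrac12\Psi(\Delta)\qquad\text{for all }\Delta.\tag{3.14}$$

Second, we control the quadratic terms. The data agree with $\mathcal X_0$ on $\Omega\setminus\Lambda$. Taking $\Delta=\mathcal X_0$ in (3.14) therefore gives $\|\mathcal B\|_1\ge\frac34\rho\epsilon\|\mathcal X_0\|_1$. From $\mathcal X_0=\mathcal P\mathcal X_0$ and (c),
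$$\|\mathcal X_0\|_\infty\le\nu\|\mathcal X_0\|_1\le\|\mathcal B\|_1,\qquad\text{and so}\qquad\|\mathcal E_0\|_\infty\le2\|\mathcal B\|_1 .$$
Thus (2.7) implies $\tau\|\mathcal X_0\|_\infty\le\rho\epsilon/8$ and $\tau\|\mathcal E_0\|_\infty\le\epsilon/4$.

Last, let $(\mathcal X_0+\Delta,\mathcal E)$ be feasible, so that $\mathcal E=\mathcal E_0-\Delta$ on $\Omega$. Consider the change in $|\mathcal E_\omega|+\frac\tau2\mathcal E_\omega^2$ from its value at $\mathcal E_0$. It is at least $|\Delta_\omega|$ on $\Omega\setminus\Lambda$, at least $-(1+\epsilon/4)|\Delta_\omega|$ on $\Lambda$, and at least $|\mathcal E_\omega|$ outside $\Omega$. The term $\frac\tau2\|\mathcal X\|_F^2$ changes by at least $-\frac{\rho\epsilon}8\|\Delta\|_1$. By (a) and (3.14),
$$\begin{aligned}f(\mathcal X_0+\Delta,\mathcal E)-f(\mathcal X_0,\mathcal E_0)&\ge\Psi(\Delta)-\tfrac58\rho\epsilon\|\Delta\|_1+\sum_\omega\xi_\omega|\Delta_\omega|+\|\mathcal P_{\Omega^c}\mathcal E\|_1\\&\ge\tfrac18\rho\epsilon\|\Delta\|_1+\|\mathcal P_{\Omega^c}\mathcal E\|_1.\end{aligned}\tag{3.15}$$
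The right side vanishes only at $(\mathcal X_0,\mathcal E_0)$. □

**Proof of Theorem 2.2:** We apply Lemma 3.4 with $\mathcal P$ and $\nu$ as in (3.5), and with
$$\Psi(\Delta)=\lambda_0\|\mathcal Q_0\Delta\|_{\mathbb M_{\rm I}}+\sum_{k=1}^3\lambda_k\|(\mathcal Q_k\Delta)_{(k)}\|_* .$$

**[Condition (c)]** This follows from (3.5) and (2.6). In particular, $\nu\log N\le\rho$.

**[Condition (b)]** Put $Y_k=(\mathcal Z\times_{k+1}P_{k+1})_{(k)}$, so that $\langle\mathcal Z,\mathcal Q_k\Delta\rangle=\langle Y_k,(\mathcal Q_k\Delta)_{(k)}\rangle$. The inequality in (b) then holds with
$$\zeta=\frac{|\mathcal Z|_{\mathbb M_{\rm I}}}{\lambda_0}+\sum_{k=1}^3\frac{\|Y_k\|}{\lambda_k}.$$
If $\mathcal X_0=0$, then $Y_k=0$. Otherwise $\alpha_k\ge1/n_k$, and we argue as follows. The matrix $Y_k$ is the sum of the independent terms
$$\mathcal Z_\omega\,e_{\omega_k}\big(P_{k+1}e_{\omega_{k+1}}\otimes e_{\omega_{k+2}}\big)^\top,$$
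each of norm at most $R=\sqrt{\alpha_{k+1}}$. Its two variances are at most $\rho r_{k+1}n_{k+2}$ and $\rho n_k$. Because $r_k\le r_{k+1}r_{k+2}$, both are at most $v=\rho D_1/r_k$. Moreover,
$$R^2\log N\le n_k\alpha_k\alpha_{k+1}\log N\le n_k\nu\log N\le\rho n_k\le v .$$
Hence (3.3) gives $[\![\,\|Y_k\|\,]\!]_q\le C\sqrt{v\log N}$. Together with Lemma 3.3, this yields $[\![\zeta]\!]_q\le C/C_0$. Fix $C_0$ so that this is at most $c_2$.

**[Condition (a)]** By Lemma 3.2, it suffices that $\|\sum_{k=0}^3\lambda_k\mathcal G_k\|_\infty\le\rho\epsilon/2$. Using (2.5) and $s^2N\le D_0^2$, we get
$$\frac{\|\sum_{k=0}^3\lambda_k\mathcal G_k\|_\infty^2}{\rho^2\epsilon^2}\le CC_0^2\left(\frac{\mu(D_0+D_1\log N)}{m\epsilon^2}+\frac{\mu D_0^2\log N}{m^2\epsilon^2}\right).$$
By (2.6), this is at most $1/4$ when $C_1$ is large enough. □

**Proof of Corollary 2.3:** Write $\mathcal X_0$ as the image of a fixed tensor under $O_1\otimes\cdots\otimes O_K$, where the $O_j$ are independent Haar orthogonal matrices. By (1.2), the norm of Model I is invariant under such maps. So $\mathcal G_0$ and the $\mathcal G_k/\sqrt{r_k}$ are images of fixed tensors under the same map. These tensors have Frobenius norm at most 1; for $\mathcal G_0$ this is Lemma 3.2. Each of their entries therefore has the form
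$$\langle\bar{\mathcal G},w_1\otimes\cdots\otimes w_K\rangle,\qquad\|\bar{\mathcal G}\|_F\le1,$$
where the $w_j$ are independent and uniform on the unit sphere.

For such a vector $w$, any matrix $B$ and $\ell\ge2$, we have $[\![\,\|Bw\|\,]\!]_\ell\le\sqrt{C\ell/n}\,\|B\|_F$. This follows from the subgaussian moment bound for each row of $B$ and the triangle inequality for $[\![\cdot]\!]_{\ell/2}$. Applying it one mode at a time bounds each entry above by $(C\ell/n)^{K/2}$ in $[\![\cdot]\!]_\ell$. It also bounds each row norm of each $A_j$ by $\sqrt{C\ell r/n}$ in $[\![\cdot]\!]_\ell$.

Take $\ell=5\log N$ and apply Markov's inequality to these at most $5N$ variables. With probability at least $1-N^{-3}$, none exceeds $e$ times its bound. The column space of a merged mode lies in the tensor product of the ranges of its factors $A_j$. So its $\alpha_k$ is at most the product of their largest squared row norms. Hence (2.4) and (2.5) hold with $\mu=(C\log N)^K$.

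Finally, $D_0=r^tn^{K/2}$ and $D_1=r^{2t}n^{K-2t}+2r^{K-t}n^t$. The assumption $t\ge K/4$ ensures $r_1\le r_2r_3$. Since $\mu\ge\log N$, the stated bound on $m$ implies (2.6). □

**Proof of Corollary 2.4:** For unit vectors $x,y,z$,
$$\langle\mathcal G_0,x\otimes y\otimes z\rangle^2\le\phi(yy^\top\otimes zz^\top)\le1/r,\qquad\langle\mathcal G_k,x\otimes y\otimes z\rangle^2\le1 .$$
All four tensors are fixed by $P_1\otimes P_2\otimes P_3$. Hence $\|\mathcal G_0\|_\infty^2\le\alpha_1\alpha_2\alpha_3/r$ and $\|\mathcal G_k\|_\infty^2\le\alpha_1\alpha_2\alpha_3$. This gives (2.5), and (2.4) is immediate. □

**Proof of Proposition 2.5:** In Lemma 3.4, define $\mathcal P$ and $\Psi$ by
$$((I-\mathcal P)\Delta)_{(k)}=P_k^\perp\Delta_{(k)}(I-V_kV_k^\top),\qquad\Psi(\Delta)=\lambda_k\|((I-\mathcal P)\Delta)_{(k)}\|_* .$$
We may take $\nu=2\mu r_k/n_k^{(2)}$, which gives (c). The hypotheses also imply $\rho n_k^{(1)}\ge\log N$. By (3.2) and (3.1), $[\![\,\|\mathcal Z_{(k)}\|\,]\!]_q\le C\sqrt{\rho n_k^{(1)}}$. So (b) holds with $\zeta=\|\mathcal Z_{(k)}\|/\lambda_k$ for large $C_0$. The subgradient inequalities for the nuclear norms give
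$$h(\mathcal X_0+\Delta)\ge h(\mathcal X_0)+C_0\sqrt\rho\,\langle\mathcal T,\Delta\rangle+\Psi(\Delta).$$
For large $C_1$ we have $C_0\sqrt\rho\|\mathcal T\|_\infty\le\rho\epsilon/2$, which gives (a). □

**Proof of Proposition 2.6:** Let $u_k\in\mathbb R^n$ equal $1$ on $I_k$ and $-\beta/(1-\beta)$ elsewhere, and put $u=u_1\otimes u_2\otimes u_3$. Let $p_0=\frac12-\epsilon$. We let the observed values $y_\omega\in\{0,1\}$ be conditionally independent, with mean $p_0$ under $\mathbb P_0$ and mean $p_0+\frac32\epsilon u_\omega$ under $\mathbb P_1$.

On $I_1\times I_2\times I_3$, the latter mean is $1-\gamma$. Elsewhere $|u_\omega|\le1/3$, so the mean lies in $[0,\gamma]$. Under either law, each observed value is thus wrong independently with probability at most $\gamma$. This is an admissible corruption, since $\mathcal E_0$ may vanish on part of $\Lambda$.

Put $\chi_\omega=1_{\omega\in\Omega}(y_\omega-p_0)/\sqrt{\rho p_0(1-p_0)}$. The products $\chi_S=\prod_{\omega\in S}\chi_\omega$ are orthonormal under $\mathbb P_0$. The likelihood ratio is
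$$\mathbb E_u\prod_\omega(1+\theta u_\omega\chi_\omega),\qquad\theta^2=\frac{9\rho\epsilon^2}{1-4\epsilon^2}\le17\rho\epsilon^2 .$$
A statistic $F$ of degree at most $d$ is orthogonal to $\chi_S$ when $|S|>d$. Let $u'$ be an independent copy of $u$. The inequalities of Cauchy–Schwarz and Bessel give $|\mathbb E_1F-\mathbb E_0F|^2\le V\operatorname{Var}_0F$, where
$$V=\sum_{1\le|S|\le d}\theta^{2|S|}\Big(\mathbb E\prod_{\omega\in S}u_\omega\Big)^2\le\sum_{l=1}^d\frac{\theta^{2l}}{l!}\mathbb E\langle u,u'\rangle^l=\sum_{l=2}^d\frac{\theta^{2l}}{l!}\big(\mathbb E\langle u_1,u_1'\rangle^l\big)^3 .$$
The variable $\langle u_1,u_1'\rangle$ is a sum of $n$ independent centered terms, each bounded by 1 and of variance at most $2\beta^2$. By (3.1), $[\![\langle u_1,u_1'\rangle]\!]_l\le C\beta\sqrt{ln}$ for $2\le l\le\beta^2n$. The $l$th term of the last sum is therefore at most
$$\big(C\rho\epsilon^2\beta^3n^{3/2}\sqrt d\big)^l\le(\delta/2)^l$$
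when $c$ is small. Hence $V\le\delta^2$. □

## 4 Discussions

Adding a realignment norm to the model of [9] lowers the number of entries for three-way RLRTC from $\tilde O(rn^2)$ to $\tilde O(rn^{3/2}+r^2n)$. Recovery remains exact, the program remains convex and of polynomial size, and every corruption rate below $1/2$ is allowed. By (3.15), a feasible point whose objective is within $\eta$ of the optimum satisfies $\|\mathcal X-\mathcal X_0\|_1\le8\eta/(\rho\epsilon)$, so the program need not be solved exactly.

The polynomial saving requires all three modes to have low rank, and the model takes rank bounds as input. The semidefinite program is also much more expensive than SNN minimization. A fast solver would be needed for large data.

We have not proved that the dependence on the rank is optimal, since Proposition 2.6 uses only rank-one tensors. A three-way tensor of Tucker rank $(r,r,r)$ has $O(r^3+rn)$ degrees of freedom, and we do not know whether a tractable robust model can replace the term $r^2n$ by $r^3$. For $K\ge4$, we also do not know whether the leading term can be made linear in $r$.
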